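# Rigidity of ANOVA decompositions for measures of statistical association

Claude

*Autonomous unpublished manuscript*

**Abstract**

By inclusion–exclusion, any measure of association between a response and independent inputs splits into main effects and interactions. For variance- and kernel-based measures these terms are nonnegative. We determine all measures with this property. We fix the law of the response and assume only that the measure is finite, null on constants, information monotone and lower semicontinuous. If its interactions of order at most four are always nonnegative, then it depends only on the covariance operator of the conditional law. The same holds when negative terms are allowed, provided the worst-case sum of their absolute values over models with $n$ inputs is $O(r^n)$ for some $r<5/4$. Nonnegativity at all orders characterizes the positive power series in that operator. For expected convex separations with finite maximum we obtain a dichotomy. Either the measure is kernel-based, with a measurable kernel that may depend on the response law, or it has a negative interaction of order two or three and its worst-case sum is at least $c(5/4)^n$. For square-integrable responses, the quadratic Wasserstein index is of the first kind only when the response is uniform on a segment, where it reduces to Chatterjee's coefficient.

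**Keywords:** ANOVA decomposition, global sensitivity analysis, information monotonicity, kernels, statistical association

## 1 Introduction

Analysts who measure how strongly a response $Y$ depends on several features also want to know how much of the dependence is due to each feature and how much to their interplay. For independent features, the decomposition of Hoeffding (1948), Efron and Stein (1981) and Sobol' (1993) divides the explained variance into nonnegative shares, one for each group of features. However, the explained variance can vanish for dependent variables. This has led to measures of association built on divergences, ranks, kernels and optimal transport (Borgonovo et al., 2024; Chatterjee, 2021; Deb et al., 2020).

Borgonovo et al. (2025) unify these proposals as expected separations $\xi^\zeta(Y,X)=\mathbb E[\zeta(\mathbb P_Y,\mathbb P_{Y|X})]$ and relate the postulates of Rényi (1959) to the geometry of $\zeta$. In particular, convexity of $\zeta$ yields the first two of the following properties.

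(i) *Information monotonicity*: replacing $X$ by a function of $X$ cannot increase the association.

(ii) *Lower semicontinuity*: the association cannot jump upwards in a weak limit.

(iii) *ANOVA property*: for independent inputs, the association of $Y$ with a group is a sum of nonnegative contributions of its subgroups.

Property (iii) is not part of their analysis. It is known for the Cramér–von Mises index (Gamboa et al., 2018) and, more generally, for kernel-based indices (Da Veiga, 2021; see also Barr & Rabitz, 2022). Bect and Zhu (2026) identify the latter with the indices generated by regular quadratic uncertainty functionals. Il Idrissi et al. (2023) observe that Möbius inversion decomposes general quantities of interest, without a guarantee on the signs. For mutual information, negative terms go back to McGill (1954). These works give sufficient conditions and examples. To our knowledge, no converse is available. Which measures have the ANOVA property? Can a measure fail it only mildly?

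We address both questions without assuming a formula for the measure. Call a measure *variance-based* if it is a monotone function of the explained variances $\mathbb V[\mathbb E[h(Y)|X]]$ of all square-integrable transforms of $Y$. Under (i) and (ii), a finite measure whose interactions up to order four are nonnegative is variance-based. So is a measure whose absolute interactions, in models with $n$ inputs, add up to $O(r^n)$ with $r<5/4$ (Theorem 2.4). We then describe all measures with the full ANOVA property (Theorem 2.5).

For convex separations with finite maximum there is no middle ground. The measure is kernel-based, or the cancellation among its interactions is exponentially large in the worst case (Theorem 2.6). We apply this to the quadratic Wasserstein index, and we show that Rényi's invariance postulate excludes the ANOVA property for atomless responses (Propositions 2.7 and 2.8). Proofs are in the Appendix.

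## 2 Interactions and statistical association

Section 2.1 sets the notation and states the general results. Section 2.2 turns to specific measures.

### 2.1 Interaction indices and the structure of measures of association

Throughout, $Y$ takes values in a Polish space and has a fixed law $\nu$, which is not a Dirac mass. All other random variables take values in arbitrary Polish spaces.

**Definition 2.1** A real-valued function $\xi(Y,X)$ of the joint law of $(Y,X)$ is an **admissible measure of association** if:

1. $\xi(Y,X)=0$ when $X$ is constant;
2. $\xi(Y,g(X))\le \xi(Y,X)$ for every Borel map $g$;
3. $\liminf_m\xi(Y,X_m)\ge\xi(Y,X)$ whenever $(Y,X_m)$ converges in law to $(Y,X)$.

A *convex separation measurement* is a map $\zeta$ such that $\zeta(\nu,\cdot)$ is convex and lower semicontinuous and $\zeta(\nu,\nu)=0$. Borgonovo et al. (2025, Theorems 2.5, 2.10 and 2.14) prove that $\xi^\zeta$ then satisfies items 2 and 3 and is bounded by $\mathbb M^\zeta[Y]=\xi^\zeta(Y,Y)$. Hence $\xi^\zeta$ is admissible when $\mathbb M^\zeta[Y]<\infty$. Definition 2.1 also covers products and maxima of such measures, and Rényi's maximal correlation.

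A *model* is a joint law of $(Y,X_1,\dots,X_n)$ under which $Y\sim\nu$ and the inputs $X_i$ are independent. The response may be noisy. It can always be made deterministic by treating the noise as one more input. We write $X_A=(X_i)_{i\in A}$, with $X_\emptyset$ constant.

**Definition 2.2** (Interactions). The **interaction** of a group $S$, of order $|S|$, is

$$I_S=\sum_{A\subset S}(-1)^{|S\setminus A|}\,\xi(Y,X_A).\tag{1}$$

The **interaction mass** of $\xi$ is $\Lambda_n(\xi)=\sup\sum_S|I_S|$, where the supremum is over all models with $n$ inputs.

The $I_S$ are the only numbers for which $\xi(Y,X_A)=\sum_{S\subset A}I_S$ holds for every $A$. Thus (iii) means that they are all nonnegative, and then $\Lambda_n(\xi)\le\sup_X\xi(Y,X)$. The sum $\sum_S|I_S|$ is the norm on set functions studied by Gilboa and Schmeidler (1995). We consider two relaxations of (iii).

**(P$_m$)** In every model, $I_S\ge0$ whenever $|S|\le m$.

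**(G)** There are $C<\infty$ and $r<5/4$ such that $\Lambda_n(\xi)\le Cr^n$ for all $n$.

Let $\mathcal H$ be the space of centred functions in $L^2(\nu)$. Define the self-adjoint operator $T_X$ on $\mathcal H$ by

$$\langle T_Xh,h\rangle=\mathbb V\big[\mathbb E[h(Y)\mid X]\big].\tag{2}$$

This is the covariance operator of the conditional law, and $0\le T_X\le T_Y=\mathrm{Id}$. Knowing $T_X$ is the same as knowing the law of the pick-freeze pair $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $X$.

**Definition 2.3** We call $\xi$ **variance-based** if $T_X\le T_{X'}$ implies $\xi(Y,X)\le\xi(Y,X')$. We call it **kernel-based** if

$$\xi(Y,X)=\operatorname{tr}(QT_X)\tag{3}$$

for some positive trace-class operator $Q$ on $\mathcal H$.

By the spectral theorem, (3) is equivalent to $\xi(Y,X)=\mathbb E\|\mathbb E[\Psi(Y)|X]-\mathbb E\Psi(Y)\|^2$ for a square-integrable feature map $\Psi$ with values in $\ell^2$. This is the expected squared maximum mean discrepancy for the kernel $\langle\Psi(y),\Psi(y')\rangle$. The kernel need only be measurable, and it may depend on $\nu$.

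**Theorem 2.4** (Rigidity). *An admissible measure of association that satisfies* (P$_4$) *or* (G) *is variance-based.*

In other words, suppose that an admissible measure gives different scores to two inputs with the same pick-freeze law. Then it has a negative interaction of order at most four, and $\limsup_n\Lambda_n(\xi)^{1/n}\ge5/4$.

To describe the measures with the full ANOVA property, let $\mathcal L$ be the linear span of all the operators $T_X$. A *positive $k$-form* is a symmetric $k$-linear map $B:\mathcal L^k\to\mathbb R$ with two properties. It is nonnegative when all its arguments are positive operators. In each argument separately, it has the form $T\mapsto\operatorname{tr}(QT)$ with $Q$ self-adjoint and of trace class.

**Theorem 2.5** (Classification). *A measure $\xi$ is admissible and has nonnegative interactions of all orders in all models if and only if*

$$\xi(Y,X)=\sum_{k\ge1}B_k(T_X,\dots,T_X),\tag{4}$$

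*where the $B_k$ are positive $k$-forms and the numbers $b_k=B_k(\mathrm{Id},\dots,\mathrm{Id})$ are summable.*

The linear term in (4) is a kernel-based measure. Examples of higher terms are products of kernel-based measures and, for finitely supported $\nu$, $\operatorname{tr}(T_X^2)$.

One calibration removes the higher terms. Let $X$ reveal $Y$ with probability $t$ and reveal nothing otherwise, so that $\xi(Y,X)=\sum_kb_kt^k$. If this equals $t\,\xi(Y,Y)$ for a single $t\in(0,1)$, then $b_k=0$ for $k\ge2$ and $\xi$ is kernel-based. Expected separations are calibrated in this way, and for them more is true.

**Theorem 2.6** (Dichotomy for convex separations). *Let $\zeta$ be a convex separation measurement with $\mathbb M^\zeta[Y]<\infty$. Exactly one of the following holds.*

1. *The measure $\xi^\zeta$ is kernel-based. All its interactions are nonnegative, and $\Lambda_n(\xi^\zeta)=\mathbb M^\zeta[Y]$ for all $n$.*
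2. *The measure $\xi^\zeta$ is not variance-based. Some model has a negative interaction of order two or three, and there is $c>0$ with $\Lambda_n(\xi^\zeta)\ge c\,(5/4)^n$ for all $n$. Moreover, no rescaling $\chi\circ\xi^\zeta$, with $\chi$ continuous, strictly increasing and $\chi(0)=0$, satisfies* (P$_4$) *or* (G).

Order three cannot be omitted from item 2. For a binary response, mutual information is not kernel-based, since the binary entropy is not quadratic. Yet $I_{\{1,2\}}$ is the conditional mutual information of $X_1$ and $X_2$ given $Y$, which is nonnegative. Second-order inequalities of this kind belong to the theory of $\Phi$-entropies (Chafaï, 2004; Latała & Oleszkiewicz, 2000).

### 2.2 Analysing specific measures

Table 1 collects the conclusions of this subsection.

**Table 1.** Measures of association and their interactions

| Measure | Response law | ANOVA property | Interaction mass |
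|---|---|---|---|
| Correlation ratio | Finite variance | Yes | Bounded |
| Chatterjee correlation | Any law on $\mathbb R$ | Yes | Bounded |
| Kernel-based | Integrable kernel diagonal | Yes | Bounded |
| Total variation, Hellinger | Atomless | No | At least $c(5/4)^n$ |
| Maximal correlation | Atomless | No | (G) fails |
| Quadratic Wasserstein | Uniform on a segment | Yes | Bounded |
| Quadratic Wasserstein | Any other square-integrable law | No | At least $c(5/4)^n$ |

#### 2.2.1 Correlation ratio, Chatterjee's coefficient and kernels

Up to normalization, the correlation ratio and the limit of Chatterjee's coefficient are of the form (3). Their feature maps are $\Psi(y)=y$ and $\Psi(y)=\mathbf 1_{[y,\infty)}\in L^2(\nu)$. The first three rows of Table 1 are therefore the known results recalled in Section 1. The HSIC decomposition of Da Veiga (2021) and the spectral indices of Owen et al. (2014) lie outside Definition 2.1, because they depend on how the inputs are coded.

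#### 2.2.2 Csiszár divergences and other invariant measures

Rényi (1959) asks that a measure be unaffected by one-to-one transformations of the variables. For atomless responses, this conflicts with both of our relaxations.

**Proposition 2.7** *Let $\nu$ be atomless. Let $\xi$ be admissible, with $\xi(g(Y),X)=\xi(Y,X)$ for every Borel bijection $g$ that preserves $\nu$. If $\xi$ satisfies* (P$_4$) *or* (G), *then $\xi\equiv0$.*

Consequently, the total variation and squared Hellinger measures fall under item 2 of Theorem 2.6. The proposition also applies to the maximal correlation $\|T_X\|^{1/2}$. Thus, outside the class of expected separations, a variance-based measure need not have the ANOVA property.

#### 2.2.3 Optimal transport

**Proposition 2.8** *Let $\nu$ be a law on $\mathbb R^d$ with finite second moment. The measure $\xi^{W_2^2}(Y,X)=\mathbb E[W_2^2(\nu,\mathbb P_{Y|X})]$ is kernel-based if and only if $\nu$ is uniform on a line segment. In that case, its normalized version is the limit of Chatterjee's coefficient for the position along the segment.*

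For every other such law, including the Gaussian ones, item 2 of Theorem 2.6 applies.

## 3 An application: two test models

Two elementary models illustrate the obstructions behind the proofs.

*Case 1: a switch.* Let $X_1$ be a fair bit and let $X_2,X_3\sim\nu$. Set $Y=X_2$ if $X_1=0$ and $Y=X_3$ otherwise. For any separation, $X_1$ scores zero, each of $(X_1,X_2)$ and $(X_1,X_3)$ scores $\mathbb M^\zeta[Y]/2$, and the full vector scores $\mathbb M^\zeta[Y]$. Hence

$$I_{\{1,2,3\}}=-I_{\{2,3\}},$$

and one of these interactions is negative unless both vanish. For example, take $\nu$ uniform on $\{0,1\}$ and $\zeta=W_2^2$. Then $X_2$, $X_3$ and $(X_2,X_3)$ each score $1/4$. So $I_{\{2,3\}}=-1/4$, while $\mathbb M^\zeta[Y]=1/2$.

*Case 2: a walk on three states.* Let $Y=X_0+X_1+\dots+X_n \pmod 3$, where $X_0$ is uniform and the other inputs are fair signs. Suppose that we observe $X_0$ and all but $k$ of the signs. The conditional law of $Y$ then has masses $(1+2t)/3$, $(1-t)/3$ and $(1-t)/3$, with $t=(-1/2)^k$. The mutual information is $\psi(t)=t^2-t^3/3+O(t^4)$. Groups without $X_0$ score zero. Summing (1) with alternating signs gives

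$$\sum_S|I_S|\ \ge\ \Big|\sum_{k=0}^n\binom nk(-2)^k\,\psi\big((-\tfrac12)^k\big)\Big|=\frac13\Big(\frac54\Big)^n+O\Big(\Big(\frac98\Big)^n\Big),$$

although $\sum_SI_S=\log3$. The model damps the quadratic term of $\psi$ and amplifies the cubic one. This is the origin of the constant $5/4$.

## 4 Conclusions

For admissible measures of association, a nonnegative ANOVA decomposition is possible only if the measure is a function of explained variances. Tolerating negative interactions does not change this, unless one tolerates exponentially large cancellation. Among convex separations with finite maximum, the ANOVA property singles out the kernel-based measures.

These statements concern the worst case over models with a given response law. A measure that is not kernel-based may still have nonnegative interactions in a particular model. We do not know whether the order four or the constant $5/4$ in Theorem 2.4 can be improved.

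## Appendix: Proofs

We first treat measures that are affine under mixtures of inputs. We then reduce the general case to this one by differentiating along mixtures, in the spirit of the local utility functions of Machina (1982).

We call a variable $Z$, specified by its joint law with $Y$, a *signal*, and we write $\xi(Z)=\xi(Y,Z)$. Following Blackwell (1953), $Z'$ is a *garbling* of $Z$ if the two can be realized so that $Z'$ and $Y$ are conditionally independent given $Z$. Two signals are *equivalent* if each is a garbling of the other.

### A.1 Preliminaries

Let $f$ be a finitely valued random element of $L^\infty(\nu)\cap\mathcal H$ with $f\ge-1$ and $\mathbb Ef=0$. Drawing $Y$ from $(1+f)\nu$ makes $f$ a signal, with $T_f=\mathbb E[f\otimes f]$. If $f$ is a function of independent inputs, we obtain a model in which $X_A$ is equivalent to the signal $\mathbb E[f|X_A]$. Every finitely valued signal is equivalent to one of this form, namely to its conditional density minus one.

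**Lemma A.1**

1. *Kernel-based measures are admissible and do not increase under garbling.*
2. *In every model there are positive operators $T^S\in\mathcal L$ with $T_{X_A}=\sum_{\emptyset\ne S\subset A}T^S$.*
3. *A self-adjoint trace-class operator $Q$ is positive if $\operatorname{tr}(QT_Z)\ge0$ for all signals $Z$.*

*Proof.* For item 1, it suffices to treat (2) for a fixed $h\in\mathcal H$. Monotonicity is Jensen's inequality. Moreover, (2) is the supremum of $2\mathbb E[h(Y)u(X)]-\mathbb E[u(X)^2]$ over bounded continuous $u$. Each such term is weakly continuous, because $\nu$ is fixed and $h$ can be approximated in $L^1(\nu)$ by bounded continuous functions.

For item 2, let $\langle T^Sh,h\rangle$ be the variance of the $S$-component in the Hoeffding decomposition of $\mathbb E[h(Y)|X_1,\dots,X_n]$. Möbius inversion gives $T^S\in\mathcal L$.

For item 3, take a bounded centred $h$ with $\|h\|_\infty\le1$. The signal $f=\pm h$, with a fair sign, has $T_f=h\otimes h$. Multiples of such $h$ are dense in $\mathcal H$. ∎

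In a model with inputs $X_0,X_1,\dots,X_n$, set, for $S\subset\{1,\dots,n\}$,

$$J_S=\sum_{A\subset S}(-1)^{|S\setminus A|}\,\xi\big((X_0,X_A)\big)=I_S+I_{S\cup\{0\}}.\tag{5}$$

Then $\sum_S|J_S|\le\Lambda_{n+1}(\xi)$. Under (P$_m$), we have $J_S\ge0$ for $|S|\le m-1$.

**Lemma A.2** *An admissible measure that satisfies* (P$_3$) *or* (G) *does not increase under garbling. In particular, $0\le\xi(Z)\le\xi(Y)$ for every signal $Z$.*

*Proof.* Let $X_0=Z$, and let $X_1,\dots,X_n$ be independent uniform variables on $[0,1]$, independent of $(Y,Z)$. Put $d_j=\xi((Z,X_1,\dots,X_j))$. A uniform vector has the law of a Borel function of one uniform variable. So information monotonicity gives $d_j=d_1\ge d_0$ for $j\ge1$, and

$$J_S=(-1)^{|S|}(d_0-d_1)\qquad(S\ne\emptyset).$$

Under (P$_3$), taking $|S|=2$ gives $d_1=d_0$. Under (G), this follows from $(2^n-1)(d_1-d_0)\le Cr^{n+1}$. Finally, every garbling of $Z$ can be realized as a Borel function of $(Z,X_1)$, and every signal is a garbling of $Y$. ∎

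Each $\xi^\zeta$ is also monotone under garbling, because independent noise does not alter conditional laws. From now on, all measures are assumed to have this monotonicity.

For signals $Z_i$ and weights $t_i\ge0$, consider the finite formal sum $R=\sum_it_i[Z_i]$, with mass $|R|=\sum_it_i\le1$. Its *mixture* is the following signal. A label $i$ is drawn independently of $Y$ with probability $t_i$, and $(i,Z_i)$ is reported. With the remaining probability a constant is reported.

Let $F(R)$ be the value of $\xi$ at this mixture. Merging repeated terms, or expanding a mixture of mixtures, gives an equivalent signal and leaves $F$ unchanged. Write

$$\Delta_{tZ}F(R)=F(R+t[Z])-F(R).$$

We call $\xi$ *affine* if $F(R)=\sum_it_i\xi(Z_i)$ for all $R$. Every $\xi^\zeta$ is affine, and so is the map $Z\mapsto T_Z$.

**Lemma A.3** (Embedding). *Take $R$, models with input vectors $X^1,\dots,X^m$, and weights $t_j\ge0$ with $|R|+\sum_jt_j\le1$. There is a model, whose inputs are some $X_0$ and all the $X^j_i$, such that*

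$$\xi\big((X_0,X^1_{A_1},\dots,X^m_{A_m})\big)=F\Big(R+\sum_jt_j[X^j_{A_j}]\Big)\quad\text{for all }A_1,\dots,A_m.$$

*Proof.* Add to $R$ a constant signal that carries the unused mass. Realize the signals of $R$ and the $m$ models independently, each with its own response. Select one of these components by an independent label with the given weights, and let $Y$ be its response. Let $X_0$ consist of the label and the signals of $R$. The inputs are independent. Given the label, the unselected components are independent of the selected one. Hence the observed group is equivalent to the stated mixture. ∎

If the $j$th model has the single input $Z_j$, then (5) becomes

$$J_S=\Big(\prod_{j\in S}\Delta_{t_jZ_j}\Big)F(R).\tag{6}$$

In particular, first differences of $F$ are nonnegative.

### A.2 Affine measures

**Proposition A.4** *Let $L$ be admissible, affine and monotone under garbling. If $L$ satisfies* (P$_3$), *or if $\liminf_n(4/5)^n\Lambda_n(L)=0$, then $L$ is kernel-based.*

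*Proof.* Put $M=L(Y)$.

*Step 1: a convex representative.* Fix a finite-dimensional subspace $V\subset L^\infty(\nu)\cap\mathcal H$, and let $\Omega=\{p\in V:\operatorname{ess\,inf}p>-1\}$. This is a bounded open convex neighbourhood of $0$ in $V$. Choose $\lambda>0$ with $-\lambda\Omega\subset\Omega$, and put $w=\lambda/(1+\lambda)$.

The value $L(f)$ is an affine function of the law of $f$, on the set of finitely supported centred laws on $\Omega$. Extend this function to a linear functional on all finitely supported signed measures on $\Omega$. Let $\phi(p)$ be its value at $\delta_p$. Then

$$L(f)=\mathbb E[\phi(f)],\qquad\phi(0)=0.$$

For $p=tp_1+(1-t)p_2$, compare the two centred laws

$$w\delta_p+(1-w)\delta_{-\lambda p},\qquad w\big(t\delta_{p_1}+(1-t)\delta_{p_2}\big)+(1-w)\delta_{-\lambda p}.\tag{7}$$

The first signal is a garbling of the second. So $\phi$ is convex, and hence continuous. We now show that, under either hypothesis, $\phi$ is a polynomial of degree at most two.

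*Step 2: the case* (P$_3$). Fix $\varepsilon\in(0,1)$. Let $a$ be a finitely valued centred random element of $(1-\varepsilon)\Omega$. Let $b=\pm h$, with an independent fair sign, where $\pm h\in\varepsilon\Omega$. Take as inputs $X_2=a$, $X_3=b$ and an independent bit $X_1$ with mean $\varepsilon$. Set

$$f=(1-X_1)\frac a{1-\varepsilon}+X_1\frac b\varepsilon.$$

Then $L(X_1)=0$ and $L(X_{\{1,2,3\}})=L(X_{\{1,2\}})+L(X_{\{1,3\}})$. Hence $I_{\{1,2,3\}}=-I_{\{2,3\}}$, and both vanish. This says that

$$\mathbb E\phi(a+b)=\mathbb E\phi(a)+\mathbb E\phi(b).$$

Additivity over independent sums is the characteristic property of cumulants (Mattner, 1999). Here we need only the following local argument.

Let $g_h(p)=\frac12\phi(p+h)+\frac12\phi(p-h)-\phi(p)$. We have shown that $\mathbb Eg_h(a)=g_h(0)$ for every such $a$. Applying this to the two laws in (7) shows that $g_h$ is affine on $(1-\varepsilon)\Omega$. As $t\to0$, the functions $2g_{th}/t^2$ converge to $\partial_h^2\phi$ as distributions. So all fourth derivatives of $\phi$ vanish on $\Omega$, and $\phi$ is a polynomial of degree at most three.

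Let $\phi_3$ be its cubic part. Take three fair signs as inputs, and let $f=(X_1X_2+X_2X_3+X_1X_3)h$ with $h$ small. The bracket has mean $0$, second moment $3$ and third moment $6$. Its conditional mean is zero given one input, and a fair sign given two. Therefore $I_{\{1,2,3\}}=6\phi_3(h)$. This is nonnegative for both $h$ and $-h$, so $\phi_3=0$.

*Step 3: the case of slow growth.* Take $p,h$ with $p\pm h\in\Omega$. Let $X_1,\dots,X_n$ be uniform on $\{e^{2\pi i/3},e^{-2\pi i/3}\}$, so that $\mathbb EX_j=-1/2$. With probability $w$, let $X_0$ be a uniform cube root of unity and set

$$f=p+\operatorname{Re}(X_0X_1\cdots X_n)\,h.$$

Otherwise let $X_0=0$ and $f=-\lambda p$. If $A\subset\{1,\dots,n\}$ omits $k$ indices, then

$$L\big((X_0,X_A)\big)=c_0+w\,\psi\big((-\tfrac12)^k\big),$$

where $c_0=w\phi(p)+(1-w)\phi(-\lambda p)\in[0,M]$ and

$$\psi(t)=\tfrac13\phi(p+th)+\tfrac23\phi(p-\tfrac t2h)-\phi(p).$$

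By (5),

$$\sum_S(-1)^{|S|}J_S=\sum_A(-1)^{|A|}2^{n-|A|}L\big((X_0,X_A)\big)=c_0+(-1)^nw\,\beta_n,$$

where $\beta_n=\sum_k\binom nk(-2)^k\psi((-\frac12)^k)$. Since $M\le\Lambda_{n+1}(L)$, we obtain

$$|\beta_n|\le2\Lambda_{n+1}(L)/w.\tag{8}$$

The quantity $\beta_n$ is linear in $\phi$, and (8) is uniform in $p$. Hence (8) remains true when $\phi$ is replaced by a mollification $\tilde\phi$, provided the distance from $p\pm h$ to $\partial\Omega$ exceeds the mollification radius. For $\tilde\phi$, Taylor's formula gives $\psi(t)=c_2t^2+c_3t^3+O(t^4)$ on $[-1,1]$, with $c_3=\partial_h^3\tilde\phi(p)/24$. The binomial theorem yields

$$\beta_n=c_2\,2^{-n}+c_3\,(5/4)^n+O\big((9/8)^n\big).$$

The hypothesis and (8) force $c_3=0$. So all third derivatives of every mollification vanish, and $\phi$ has degree at most two.

*Step 4: the operator.* In both cases $L(f)=\mathbb E[q(f)]$, where $q$ is the quadratic part of $\phi$. For small $t$ we have $q(h)=t^{-2}L(\pm th)$, which does not depend on $V$. Thus $q$ is a quadratic form on all of $L^\infty(\nu)\cap\mathcal H$, and

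$$0\le q(h)\le M\|h\|_\infty^2.\tag{9}$$

Let $(E_i)$ be a finite partition into sets of positive measure, and let $V$ consist of the centred functions that are constant on each $E_i$. For $0<t<1$, let $f=t(\mathbf 1_{E_i}/\nu(E_i)-1)$ with probability $\nu(E_i)$. Then $\mathbb E[f\otimes f]$ is $t^2$ times the orthogonal projection onto $V$. Hence the trace of $q$ on $V$ is at most $M$.

In particular, $q(h)\le M\|h\|_2^2$ for simple $h$. So there is a bounded positive operator $Q$ with $q(h)=\langle Qh,h\rangle$ for simple $h$. An increasing generating sequence of partitions shows that $\operatorname{tr}Q\le M$. By (9) and uniform approximation, the identity extends to bounded $h$. Therefore $L(f)=\operatorname{tr}(QT_f)$ whenever $f$ is finitely valued and bounded away from $-1$.

Finally, let $Z$ be any signal. Choose finitely valued Borel functions of $Z$ that converge to $Z$ almost surely. With probability $1/m$, replace the $m$th of them by an independent copy, and call the result $Z_m$. The conditional densities of $Y$ given $Z_m$ are at least $1/m$, so $L(Z_m)=\operatorname{tr}(QT_{Z_m})$. Each $Z_m$ is a garbling of $Z$, and $(Y,Z_m)\to(Y,Z)$ in law. Both sides of the identity are monotone and lower semicontinuous, so they converge to their values at $Z$. ∎

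### A.3 Linearization

**Proposition A.5** *Let $\xi$ be admissible and satisfy* (P$_4$) *or* (G). *For every $R$ with $|R|<1$ there is a kernel-based measure $D_R$ with the following property. For each $\kappa>0$ there is $C_\kappa<\infty$ such that*

$$\big|\Delta_{tZ}F(R)-tD_R(Z)\big|\le C_\kappa t^2\tag{10}$$

*for all $R$ with $|R|\le1-4\kappa$, all $t\in[0,\kappa]$ and all signals $Z$.*

*Proof.* Constants below do not depend on $R$ or on the signals. We first prove that $D_R(Z)=\lim_{t\downarrow0}\Delta_{tZ}F(R)/t$ exists, and that

$$\big|\Delta_{sZ}\Delta_{tZ'}F(R)\big|\le C_\kappa\,st\qquad(0<s,t\le\kappa).\tag{11}$$

*Step 1: the case* (P$_4$). By (6), differences of $F$ of order at most three are nonnegative. Let $N=\lfloor\kappa/s\rfloor$ and $N'=\lfloor\kappa/t\rfloor$. Then

$$\xi(Y)\ge\Delta_{NsZ}\Delta_{N'tZ'}F(R)=\sum_{i=0}^{N-1}\sum_{j=0}^{N'-1}\Delta_{sZ}\Delta_{tZ'}F\big(R+is[Z]+jt[Z']\big)\ge NN'\,\Delta_{sZ}\Delta_{tZ'}F(R)\ge0.$$

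This proves (11). The function $g(t)=\Delta_{tZ}F(R)$ is nonnegative and superadditive, so $g(t)\ge\lfloor t/s\rfloor g(s)$. It follows that $g(s)/s$ converges to $\inf_tg(t)/t$ as $s\downarrow0$.

*Step 2: the case* (G). We may assume $r\ge1$. Let $|R'|\le1-2\kappa$ and $0<\eta\le\kappa/k$. Apply (6) with $2k$ copies of $\eta[Z]$, and retain the sets $S$ of size $k$. Since $r^2/4<1/2$,

$$\big|\Delta_{\eta Z}^kF(R')\big|\le\binom{2k}k^{-1}\Lambda_{2k+1}(\xi)\le C2^{-k}.\tag{12}$$

Consider $G(s,t)=F(R+s[Z]+t[Z'])$ on $[0,\kappa]^2$. It is nondecreasing in each variable. Letting $\eta\downarrow0$ in (12) bounds each one-sided jump by $C2^{-k}$, for every $k$. So $G$ is separately continuous and, being monotone, jointly continuous.

We use the theorem of Whitney (1957) with the constant of Sendov (1987): *if all $k$th differences of a continuous function on a compact interval are at most $\omega$ in absolute value, then the function is uniformly within $6\omega$ of a polynomial of degree less than $k$.*

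Let $\tau_j$ be the Chebyshev polynomials of $[0,\kappa]$. They satisfy $|\tau_j|\le1$ and $|\tau_j'|\le2j^2/\kappa$, and $\tau_j$ is orthogonal to polynomials of lower degree for the Chebyshev weight. Apply Whitney's theorem in each variable. The coefficient of $\tau_j(s)\tau_l(t)$ in the expansion of $G$ is then at most $C2^{-\max(j,l)}$ in absolute value. So the series can be differentiated term by term. This gives the existence of $D_R(Z)$ and the bound $|\partial_s\partial_tG|\le C_\kappa$, which proves (11).

*Step 3: properties of $D_R$.* With $g(t)=\Delta_{tZ}F(R)$, the bound (11) gives $|g(t)-Ng(t/N)|\le C_\kappa t^2$. Letting $N\to\infty$ proves (10).

Hence $D_R$ is a uniform limit of the maps $Z\mapsto\Delta_{tZ}F(R)/t$. These maps are admissible and monotone under garbling, so $D_R$ is too. By (11),

$$F\big(R+\varepsilon s[Z]+\varepsilon t[Z']\big)-F(R)=\Delta_{\varepsilon sZ}F(R)+\Delta_{\varepsilon tZ'}F(R)+O(\varepsilon^2).$$

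Dividing by $\varepsilon$ shows that $D_R$ is affine on mixtures of two signals. By induction, it is affine.

*Step 4: interactions of $D_R$.* Fix a model with $n$ inputs. For nonempty $S$, put

$$u_S(t)=\sum_{A\subset S}(-1)^{|S\setminus A|}F\big(R+t[X_A]\big).$$

Then $u_S(0)=0$, and $u_S'(0)$ is the interaction of $S$ for the measure $D_R$. By Lemma A.3, the $u_S(t)$ are the quantities $J_S$ of a model with $n+1$ inputs.

Under (P$_4$), we have $u_S(t)\ge0$ for $|S|\le3$. Thus $D_R$ satisfies (P$_3$).

Under (G), the vector $u(t)=(u_S(t))_S$ has $\ell^1$ norm at most $\Lambda_{n+1}(\xi)$. Its entries involve fewer than $3^n$ terms in total, and Step 2 applies to each term. So the $j$th Chebyshev coefficient of $u$ has $\ell^1$ norm at most $C\min(r^n,3^n2^{-j})$. Splitting the differentiated series at $j=2n$ gives

$$\Lambda_n(D_R)\le C_\kappa\sum_jj^2\min(r^n,3^n2^{-j})=O(n^3r^n)=o\big((5/4)^n\big).$$

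In both cases, Proposition A.4 shows that $D_R$ is kernel-based. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 2.4.** Let $T_Z\le T_{Z'}$. Then $D_R(Z)\le D_R(Z')$ whenever $|R|<1$. We replace $Z$ by $Z'$ in small portions, as in Lindeberg's method. Fix $\theta\in(0,1)$, put $t=\theta/N$, and let $R_j=jt[Z']+(N-1-j)t[Z]$. For large $N$, (10) with $\kappa=(1-\theta)/4$ gives

$$F(\theta[Z'])-F(\theta[Z])=\sum_{j=0}^{N-1}\big(\Delta_{tZ'}F(R_j)-\Delta_{tZ}F(R_j)\big)\ge-\frac{2C_\kappa}N.$$

Hence $F(\theta[Z])\le F(\theta[Z'])$. Monotonicity under garbling and lower semicontinuity give

$$\lim_{\theta\uparrow1}F(\theta[Z])=\xi(Z)\tag{13}$$

for every signal. Therefore $\xi(Z)\le\xi(Z')$. ∎

**Proof of Theorem 2.5.** *Necessity.* By Lemma A.2 and (6), differences of $F$ of every order are nonnegative. For signals $Z_1,\dots,Z_k$ and small numbers $t_i=2^{-m_i}$, consider

$$\frac{\Delta_{t_1Z_1}\cdots\Delta_{t_kZ_k}F(0)}{k!\,t_1\cdots t_k}\ \ge0.$$

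Since $\Delta_{2tZ}-2\Delta_{tZ}=\Delta_{tZ}^2$, this ratio does not increase when any $t_i$ is halved. So it has a limit $b(Z_1,\dots,Z_k)$, which is symmetric and does not depend on the order in which the $m_i$ tend to infinity.

Let $t_1\to0$ first. The result is a finite linear combination of values $D_R(Z_1)$. By Proposition A.5, it equals $\operatorname{tr}(QT_{Z_1})$ for a self-adjoint trace-class $Q$ that does not depend on $Z_1$. By Lemma A.1(3), $Q$ is positive and decreases when $t_2,\dots,t_k$ are halved. These operators therefore converge in trace norm. Hence $b$ is kernel-based in each argument. In particular, it respects linear relations among the $T_Z$, and so it defines a symmetric $k$-linear form $B_k$ on $\mathcal L$ of the required trace form.

We check positivity one argument at a time. Suppose that $B_k\ge0$ when the first $j-1$ arguments are positive elements of $\mathcal L$ and the others are of the form $T_Z$. By Lemma A.1(3), the $j$th argument may then be any positive element too. Thus $B_k$ is a positive $k$-form.

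Bernstein's theorem (Widder, 1941, Chapter IV) states that a nonnegative function on $[0,1)$ with nonnegative forward differences of all orders is the sum of its Taylor series at $0$. Hence $F(\theta[Z])=\sum_kB_k(T_Z,\dots,T_Z)\theta^k$. Now (13) and monotone convergence give (4). Taking $Z=Y$ gives $\sum_kb_k=\xi(Y)<\infty$.

*Sufficiency.* A positive form is monotone in each argument on positive operators. So (4) converges, vanishes on constants and is information monotone. By Lemma A.1(2) and multilinearity,

$$I_S=\sum_k\ \sum_{S_1\cup\dots\cup S_k=S}B_k(T^{S_1},\dots,T^{S_k})\ge0,$$

where the $S_i$ are nonempty.

It remains to show that each term of (4) is lower semicontinuous. Let $(Y,Z_m)\to(Y,Z)$ in law, and let $Q^*$ represent $B_k(\cdot,\mathrm{Id},\dots,\mathrm{Id})$. Changing one argument at a time gives

$$B_k(T_{Z_m},\dots,T_{Z_m})-B_k(T_Z,\dots,T_Z)=\sum_{i=1}^k\operatorname{tr}\big(Q_{m,i}(T_{Z_m}-T_Z)\big),\qquad0\le Q_{m,i}\le Q^*.$$

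The set $\{Q:0\le Q\le Q^*\}$ is compact in trace norm. Indeed, for a finite-rank orthogonal projection $\Pi$, its elements satisfy $\|Q-\Pi Q\Pi\|_1^2\le4\operatorname{tr}(Q^*)\operatorname{tr}((\mathrm{Id}-\Pi)Q^*)$. Along any subsequence on which the $Q_{m,i}$ converge, Lemma A.1(1) shows that the right-hand side has nonnegative lower limit. ∎

**Proof of Theorem 2.6.** If $\xi^\zeta$ is kernel-based, then $I_S=\operatorname{tr}(QT^S)\ge0$. So $\Lambda_n(\xi^\zeta)\le\mathbb M^\zeta[Y]$, and the choice $X_1=Y$ gives equality.

Suppose that $\xi^\zeta$ is not kernel-based. By Proposition A.4, (P$_3$) fails and $\liminf_n(4/5)^n\Lambda_n(\xi^\zeta)>0$. First-order terms are nonnegative, so the negative interaction has order two or three. Since $\Lambda_n(\xi^\zeta)\ge\mathbb M^\zeta[Y]>0$, the exponential bound holds for all $n$ with a suitable $c$.

Next, fix a model and a nonempty group $S$. Form the uniform mixture of the $X_A$, $A\subset S$, with $|S\setminus A|$ even, and the analogous mixture with $|S\setminus A|$ odd. Their operators differ by $2^{1-|S|}T^S\ge0$, and their scores differ by $2^{1-|S|}I_S$. If $\xi^\zeta$ were variance-based, every $I_S$ would be nonnegative, which is false. Finally, $\chi\circ\xi^\zeta$ is admissible and orders signals as $\xi^\zeta$ does. By Theorem 2.4, it satisfies neither (P$_4$) nor (G). ∎

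### A.5 Proofs for Section 2.2

**Proof of Proposition 2.7.** Since $\nu$ is atomless, the isomorphism theorem for standard probability spaces provides a mixing Borel bijection $g$ that preserves $\nu$. Take $R=s[Y]$ with $s<1$, and write $D_R(Z)=\operatorname{tr}(QT_Z)$.

Applying $g$ to the response turns the fully revealing signal into an equivalent one. It turns the signal $\pm h$ into $\pm h\circ g^{-1}$. By invariance,

$$\langle Qh,h\rangle=\langle Q(h\circ g^{-m}),h\circ g^{-m}\rangle$$

for all $m$ and all bounded centred $h$. By mixing, $h\circ g^{-m}\to0$ weakly. Since $Q$ is compact, $Q=0$.

Summing (10) over $N$ equal steps now gives $F(\theta[Y])=O(1/N)$ for each $\theta<1$. By (13), $\xi(Y)=0$, and Lemma A.2 concludes the proof. ∎

**Proof of Proposition 2.8.** Let $\nu$ be uniform on $[0,1]$, and let $\rho$ be a law on $[0,1]$ with distribution function $F_\rho$. Then

$$W_2^2(\nu,\rho)=\int_0^1\big(F_\rho^{-1}(u)-u\big)^2\,du=\int_0^1\big(F_\rho(y)-y\big)^2\,dy,$$

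because both integrals equal the integral of $2|y-u|$ over the region between the graph of $F_\rho$ and the diagonal. The last expression is the Cramér–von Mises separation. A similarity reduces any segment to this case.

Conversely, suppose that $\xi^{W_2^2}$ is kernel-based with feature map $\Psi$. After translating and passing to a subspace, we may assume that $\nu$ is centred and has a nonsingular covariance matrix $\Sigma$. Let $K$ be its support, and put $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$.

*Step 1: a pointwise identity.* Let $\mathrm{MC}(\rho)$ be the maximum of $\mathbb E\langle Y,Y'\rangle$ over couplings of $\nu$ and $\rho$. Put $\Gamma(y,y')=\frac14\|\Psi(y)-\Psi(y')\|^2$. Computing $\frac12(\xi^{W_2^2}(Y)-\xi^{W_2^2}(Z))$ in two ways gives

$$\mathbb E\big[\mathrm{MC}(\mathbb P_{Y|Z})\big]=\mathbb E\iint\Gamma\,d\mathbb P_{Y|Z}\,d\mathbb P_{Y|Z}.$$

Both integrands vanish when $\mathbb P_{Y|Z}$ is a Dirac mass.

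Draw $y_0,y_1,y_2$ independently from $\nu$, and let $Y=y_i$ with probability $t_i$. Let $Z$ reveal the triple, and also the index $i$ unless the triple lies in a given Borel set. Since this set is arbitrary,

$$\mathrm{MC}\Big(\sum_it_i\delta_{y_i}\Big)=2\sum_{i<j}t_it_j\,\Gamma(y_i,y_j)\tag{14}$$

for almost every triple. The left-hand side is continuous in the points. The choice $t=(\frac12,\frac12,0)$ therefore provides a continuous version of $\Gamma$. With this version, (14) holds for all triples in $K$ and all weights.

*Step 2: two points.* Let $y_0\ne y_1$ be in $K$ and put $v=y_1-y_0$. Let $q_v$ be the quantile function of $\langle Y,v\rangle$. With weights $(1-t,t,0)$, identity (14) reads

$$\int_{1-t}^1q_v(u)\,du=2t(1-t)\,\Gamma(y_0,y_1).$$

So $\langle Y,v\rangle$ is uniform on $[-2\Gamma(y_0,y_1),2\Gamma(y_0,y_1)]$. Comparing variances gives

$$\sup_{z\in K}\langle z,v\rangle=2\Gamma(y_0,y_1)=\sqrt3\,|v|_\Sigma.\tag{15}$$

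Such vectors $v$ span $\mathbb R^d$, so $K$ is compact and infinite. If $d=1$, the proof is complete. Suppose that $d\ge2$.

*Step 3: three points.* Take distinct $y_0,y_1,y_2\in K$, and put $v_i=y_i-y_0$ and $\Gamma_{ij}=\Gamma(y_i,y_j)$. Suppose that $\langle\cdot,v_1\rangle$ and $\langle\cdot,v_2\rangle$ have no common maximizer on $K$. For small $t$, their upper level sets of mass $t$ in $K$ are then disjoint. With weights $(1-2t,t,t)$, identity (14) becomes

$$2t(1-t)(\Gamma_{01}+\Gamma_{02})=2t(1-2t)(\Gamma_{01}+\Gamma_{02})+2t^2\Gamma_{12}.$$

Thus $\Gamma_{12}=\Gamma_{01}+\Gamma_{02}$. By (15), the three points are collinear.

The set $K$ is compact and lies in no hyperplane. So there is $\eta>0$ such that two directions at an angle larger than $\pi-\eta$ have no common maximizer on $K$. Hence every triple in $K$ with such an angle is collinear.

*Step 4: a contradiction.* Every infinite bounded set contains a triple with an angle larger than $\pi-\eta$. To see this, take a sequence of distinct points that converges along a limiting direction, and select three late terms at rapidly decreasing distances from the limit. It follows that $K$ has no infinite subset without three collinear points. Choosing points greedily, we conclude that finitely many lines cover $K$. So the convex hull of $K$ is a polytope.

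One of these lines, $\ell$, contains infinitely many points of $K$. Since $d\ge2$, there is $y_0\in K\setminus\ell$. By (15), some vertex $z$ of the polytope satisfies $\langle z,y-y_0\rangle=\sqrt3\,|y-y_0|_\Sigma$ for infinitely many $y\in\ell$. Along $\ell$, the left-hand side is affine and the right-hand side is strictly convex. They can agree at no more than two points, a contradiction. ∎
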